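# Estimating the Noise in Label-noise Robust Logistic Regression from Fewer Examples than Dimensions: Minimax Rates for Gaussian Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Label-noise robust logistic regression (rLR) relates observed labels to true ones through two flipping probabilities. We determine how much noisy data is needed to estimate them. Suppose that the model is well specified and that the inputs are Gaussian in $\mathbb R^d$, with an unknown covariance between $(1-\alpha)I$ and $I$, where $\alpha$ is bounded away from 1. Let the flipping probabilities, intercept and signal strength range over a fixed non-degenerate compact set with a balanced model in its interior. We prove that the minimax error from $n$ examples is, up to constants,
$$\min\{\varepsilon_3+\alpha^3,\ \varepsilon_4+\alpha^4,\ \varepsilon_5\},\qquad \varepsilon_k=\min\{1,\ n^{-1/2}(1+d/n)^{k/2}\}.$$
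For fixed $\alpha>0$, consistent estimation is therefore possible exactly when $n\gg d^{5/6}$. The threshold falls to $d^{3/4}$ when $\alpha\to0$. In particular, the noise rates and the Bayes error on the true labels can be estimated from samples too small, in the worst case, to learn a useful classifier.

**Keywords:** label noise, logistic regression, transition matrix, minimax rates, sublinear sample complexity.

## 1 Introduction

When labels are hard to predict, there are two possible explanations: the classes overlap, or some labels are wrong. The first calls for better features and the second for better annotation. Label-noise robust logistic regression [2, 10, 13] separates them by composing a logistic model with a table of flipping probabilities, the gamma matrix.

Bootkrajang and Kabán [2] interpreted the gradient of rLR for a known gamma matrix and bounded its error on the noisy labels. They left the error on the true labels open. With a known matrix, that error can be estimated without bias [14], and inference for the weights is well developed [18]. An unknown matrix is identifiable under mild conditions [7], but general-purpose estimators of it look for inputs whose class is almost certain [1, 5, 12]. This suggests that a good classifier has to be learned first. Without sparsity, that takes a sample size proportional to the dimension $d$.

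We show that, for Gaussian inputs, the matrix can be learned much earlier, and we find the optimal error for every sample size, dimension and degree of uncertainty about the covariance.

The closest earlier work concerns the signal strength under a known link. In linear regression with known covariance, order $\sqrt d$ examples suffice [6]. With unknown covariance, no fixed power of $d$ below one gives consistency [11, 19]. Kong and Valiant [11] also treat noise-free logistic regression with balanced classes and an unknown, well-conditioned covariance. Their sample size for accuracy $\varepsilon$ has an exponent of $d$ that tends to one as $\varepsilon\to0$. Chen, Liu and Mukherjee [3] give moment estimators for known links, and Sawaya et al. [17] estimate an unknown link, both with $n$ proportional to $d$. In our setting the link contains two unknown noise rates and the covariance is unknown too, yet the exponent never exceeds $5/6$.

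## 2 Robust Logistic Regression

We observe $n$ independent copies of $(\mathbf x,\tilde y)$, where $\mathbf x\in\mathbb R^d$ has mean $\mu$ and covariance $\Sigma$. The true label $y$ is hidden and satisfies
$$p(y=1\mid\mathbf x)=\sigma(b+\mathbf w^T(\mathbf x-\mu)),\qquad\sigma(u)=1/(1+e^{-u}).$$
It is flipped with probabilities $\gamma_{jk}=p(\tilde y=k\mid y=j,\mathbf x)$ that do not depend on $\mathbf x$. Writing $\Delta=1-\gamma_{01}-\gamma_{10}$, we have
$$p(\tilde y=1\mid\mathbf x)=\gamma_{01}+\Delta\,\sigma(b+\mathbf w^T(\mathbf x-\mu)).\tag{1}$$

The signal strength is $B=(\mathbf w^T\Sigma\mathbf w)^{1/2}$, and we estimate $\theta=(\gamma_{01},\gamma_{10},b,B)$. Fix $\bar\alpha<1$ and a compact set
$$\Theta\subset\{\theta:\ \gamma_{01},\gamma_{10}\ge0,\ \Delta>0,\ B>0\}.$$
For $0\le\alpha\le\bar\alpha$, let $\mathcal P(\alpha)$ consist of all models (1) with
$$\theta\in\Theta,\qquad\mathbf x\sim N(\mu,\Sigma),\qquad(1-\alpha)I\preceq\Sigma\preceq I.$$
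The estimator knows $\Theta$ and $\alpha$, but not $\mu$, $\Sigma$ or $\mathbf w$. After whitening, $\alpha=0$ is the case of known covariance. With $\varepsilon_k$ as in the abstract, our rate is
$$\rho=\min\{\varepsilon_3+\alpha^3,\ \varepsilon_4+\alpha^4,\ \varepsilon_5\}.\tag{2}$$

Throughout, $Z$ is a standard normal variable. Unless indicated otherwise, $c$ and $C$ denote positive constants that depend only on $\Theta$ and $\bar\alpha$.

## 3 Results

### 3.1 Understanding identifiability via six moments

We first find quantities in which all the high-dimensional unknowns collapse into one scalar. Let $\mathbf x',\mathbf x''$ be two further independent inputs, let $\omega=e^{2\pi i/3}$, and define
$$\mathbf m=\mathrm{Cov}(\mathbf x,\tilde y),\qquad\xi=\mathbf x+\omega\mathbf x'+\omega^2\mathbf x'',\qquad M_k=\mathrm{Re}\,\mathbb E[\tilde y(\mathbf m^T\xi)^k].$$
Put $H_\theta(s)=\gamma_{01}+\Delta\,\mathbb E\sigma(b+BZ+s)$ and $a_k=H_\theta^{(k)}(0)$. Note that $a_1>0$.

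**Lemma 1.** *If $(\mathbf w^T\mathbf x,\mathbf m^T\mathbf x)$ is Gaussian, then $M_k=a_kt^k$, where $t=\mathbf m^T\Sigma\mathbf w$.*

*Proof.* Let $T=\mathbf m^T(\mathbf x-\mu)$, with copies $T',T''$. Since $1+\omega+\omega^2=0$, we have $\mathbf m^T\xi=T+\omega T'+\omega^2T''$. Since $\omega^2+\omega^4=-1$,
$$\mathbb E[\tilde y e^{s\mathbf m^T\xi}]=\mathbb E[\tilde y e^{sT-s^2\mathrm{Var}(T)/2}]=H_\theta(ts).$$
The last step holds because the exponential tilt shifts the mean of $\mathbf w^T\mathbf x$ by $ts$. Now differentiate at $s=0$. □

For Gaussian inputs, Stein's lemma gives $\mathbf m=a_1\Sigma\mathbf w$. On $\mathcal P(\alpha)$ it follows that
$$(1-\bar\alpha)a_1B^2\le t\le a_1B^2,\qquad Q:=\mathbf m^T\Sigma^{-1}\mathbf m=a_1^2B^2.\tag{3}$$
We will show that either of the maps
$$\Phi_5(\theta,t)=(a_kt^k)_{k=0}^5,\qquad\Phi_3(\theta,t)=\big((a_kt^k)_{k=0}^3,\ a_1^2B^2\big)$$
determines $\theta$. We use two classical facts about zeros [16].

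**(Z1)** A nonzero function $\sum_iP_i(u)e^{\lambda_iu}$, with real polynomials $P_i$ and real $\lambda_i$, has fewer than $\sum_i(1+\deg P_i)$ real zeros.

**(Z2)** Let $h$ be bounded and continuous, and let $r>0$. The derivatives of $s\mapsto\mathbb Eh(s+rZ)$ of orders $0,\dots,k-1$ vanish at 0 exactly when $h$ is orthogonal under $N(0,r^2)$ to all polynomials of degree below $k$. In that case $h$ has at least $k$ distinct zeros, since otherwise one such polynomial would match its sign.

The difficulty is to distinguish a logistic curve from a rescaled Gaussian smoothing of one. The next lemma does this through the Schwarzian derivative. Its use of the maximum principle follows the approach to the GHS inequality in [8].

**Lemma 2.** *Let $f_\tau(u)=\mathbb E\sigma'(u+\tau Z)$, $\psi=-f_\tau'/f_\tau$ and $S_\tau=\psi'+\psi^2/2$. Then $S_0\equiv1/2$. For $\tau>0$, the function $S_\tau$ is even and strictly increasing on $[0,\infty)$.*

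*Proof.* The function $\psi$ is odd. At $\tau=0$ it equals $\tanh(u/2)$, which gives $S_0=1/2$. The bounds $|\sigma^{(j+1)}|\le C_j\sigma'$ survive convolution, so $\psi$ and each of its $u$-derivatives are bounded uniformly in $u$ and $\tau$.

In the time variable $s=\tau^2/2$, the function $f_\tau$ solves the heat equation. Hence $\mathcal L\psi=0$, where $\mathcal L=\partial_s-\partial_u^2+2\psi\partial_u$. Put $p=\psi_u$, $q=\psi_{uu}$ and $W=\partial_uS_\tau=q+\psi p$. Differentiation gives
$$\mathcal Lp+2p^2=0,\qquad\mathcal Lq+6pq=0,\qquad\mathcal LW+2pW=-6pq.$$
We read these as linear equations in $p$, $q$ and $W$ respectively. Their coefficients and solutions are bounded, so the weak and strong parabolic maximum principles apply [9, Ch. 2].

Initially $p>0$, so $p>0$ at all times. On the half-line $u>0$, the function $q$ is initially negative and vanishes at $u=0$, so it stays negative. On the same half-line, $W$ has zero initial and boundary values and a positive source. Thus $W>0$ for $u,s>0$. □

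**Lemma 3.** *On every compact subset of $\{(\theta,t):\Delta,B,t>0\}$, both $\Phi_3$ and $\Phi_5$ are injective with Lipschitz inverse.*

*Proof.* It suffices to show that the maps and their differentials are injective on this open set. Put $r=B/t$ and $h(s)=\gamma_{01}+\Delta\sigma(b+ts)$. Then $H_\theta(ts)=\mathbb Eh(s+rZ)$. Observe that $\Phi_3$ determines $r^2=a_1^2B^2/(a_1t)^2$.

*Injectivity.* Suppose that $(\theta,t)$ and $(\bar\theta,\bar t)$ have the same image under $\Phi_k$, with $r\le\bar r$. Set
$$\tau=\bar t\sqrt{\bar r^2-r^2},\qquad\bar h(s)=\bar\gamma_{01}+\bar\Delta\,\mathbb E\sigma(\bar b+\bar ts+\tau Z).$$
Then $H_{\bar\theta}(\bar ts)=\mathbb E\bar h(s+rZ)$. By (Z2), $h-\bar h$ has at least $k+1$ zeros.

Suppose first that $\tau>0$, which is possible only for $k=5$. By Rolle's theorem, $\phi=(h')^{-1/2}$ and $\bar\phi=(\bar h')^{-1/2}$ agree at five points. Rolle's theorem applied to $\bar\phi/\phi$ gives four zeros of $\phi\bar\phi'-\phi'\bar\phi$. One more application gives three zeros of
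$$\frac{\bar\phi''}{\bar\phi}-\frac{\phi''}{\phi}=\frac{\bar t^2}2S_\tau(\bar b+\bar ts)-\frac{t^2}4.$$
This contradicts Lemma 2.

So $\tau=0$. After clearing denominators, $h-\bar h$ is a combination of $1,e^{ts},e^{\bar ts},e^{(t+\bar t)s}$ with at least four zeros. By (Z1), $h=\bar h$. The limits at $\pm\infty$ identify $\gamma_{01}$ and $\Delta$. Then $b$, $t$ and $B=rt$ also agree.

*Differentials.* Use the coordinates $(\gamma_{01},\Delta,b,t,v)$ with $v=r^2$, and mark a tangent vector by dots. The derivative of $H_\theta(ts)$ along this vector is $\mathbb E\dot h(s+rZ)$, where, with $u=b+ts$,
$$\dot h(s)=\dot\gamma_{01}+\dot\Delta\sigma(u)+\Delta(\dot b+\dot ts)\sigma'(u)+\tfrac12\Delta t^2\dot v\,\sigma''(u).$$

For a vector in the kernel of $d\Phi_5$, (Z2) gives six zeros of $\dot h$. But $(1+e^u)^3\dot h$ lies in the span of $1,e^u,ue^u,e^{2u},ue^{2u},e^{3u}$, so $\dot h=0$ by (Z1).

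For a vector in the kernel of $d\Phi_3$, we have $\dot v=0$ and four zeros. Now $(1+e^u)^2\dot h$ lies in the span of $1,e^u,ue^u,e^{2u}$, so again $\dot h=0$.

Finally, $1,\sigma,\sigma',u\sigma',\sigma''$ are linearly independent. To see this, take limits at $\pm\infty$ and then use $\sigma''/\sigma'=-\tanh(u/2)$. Hence the tangent vector is zero. □

### 3.2 Error analysis: upper bound

The vector $\mathbf m$ cannot be estimated when $n\ll d$. However, products of independent estimates of it are unbiased, as in the estimators of [6, 11].

We may assume $n\ge18$, since otherwise $\rho\ge c$. Split the data into six blocks, numbered 0 to 5, each with $N=\lfloor n/18\rfloor$ triples of examples. Let $\hat{\mathbb E}_l$ denote the average over block $l$, and set
$$\hat{\mathbf m}_l=\hat{\mathbb E}_l[\tilde y(\mathbf x-\mathbf x')],\qquad\hat\Sigma_l=\tfrac12\hat{\mathbb E}_l[(\mathbf x-\mathbf x')(\mathbf x-\mathbf x')^T].$$
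For $0\le k\le5$ and $0\le j\le3$, we estimate $M_k$ and $Q_j=\mathbf m^T(I-\Sigma)^j\mathbf m$ by
$$\hat M_k=\mathrm{Re}\,\hat{\mathbb E}_0\Big[\tilde y\prod_{l=1}^k\hat{\mathbf m}_l^T\xi\Big],\qquad\hat Q_j=\hat{\mathbf m}_1^T\prod_{l=2}^{j+1}(I-\hat\Sigma_l)\,\hat{\mathbf m}_5.\tag{4}$$
These can be computed in $O(nd)$ operations.

**Lemma 4.** *Suppose that $\mathbb E|\mathbf u^T(\mathbf x-\mu)|^{10}\le K$ for all unit vectors $\mathbf u$. Then*
$$\mathbb E(\hat M_k-M_k)^2\le\frac{C_K}n\Big(1+\frac dn\Big)^k,\qquad\mathbb E(\hat Q_j-Q_j)^2\le\frac{C_K}n\Big(1+\frac dn\Big)^{j+1}.$$

*Proof.* The estimates $\hat{\mathbf m}_l$ and $\hat\Sigma_l$ are unbiased. For fixed unit vectors $\mathbf u,\mathbf v$,
$$\mathbb E(\mathbf u^T(\hat{\mathbf m}_l-\mathbf m))^2+\mathbb E(\mathbf u^T(\hat\Sigma_l-\Sigma)\mathbf v)^2\le C_K/N.\tag{5}$$
Summing over an orthonormal basis of vectors $\mathbf u$ gives
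$$\mathbb E\|\hat{\mathbf m}_l\|^2+\mathbb E\|(I-\hat\Sigma_l)\mathbf v\|^2\le C_K(1+d/N).\tag{6}$$

Condition on blocks 1 to 5. By Hölder's inequality, $\hat M_k$ has conditional variance at most $C_KN^{-1}\prod_{l\le k}\|\hat{\mathbf m}_l\|^2$. By eq. (6), its expectation is within the claimed bound. The conditional mean is $L(\hat{\mathbf m}_1,\dots,\hat{\mathbf m}_k)$, where $L$ is multilinear, $|L(\mathbf u_1,\dots,\mathbf u_k)|\le C_K\prod_l\|\mathbf u_l\|$, and $L(\mathbf m,\dots,\mathbf m)=M_k$.

In this conditional mean, and likewise in $\hat Q_j$, replace the random factors by their expectations one at a time, from the left. Each resulting difference has one centred factor, with deterministic factors to its left and independent factors to its right. Apply eq. (5) to the centred factor and eq. (6) to each factor on its right. □

**Theorem 1.** *(a) There is an estimator such that, for all $n$, $d$ and $\alpha\le\bar\alpha$,*
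$$\sup_{\mathcal P(\alpha)}\mathbb E\|\hat\theta-\theta\|\le C\rho.$$

*(b) Let model (1) hold with $\theta\in\Theta$ and any input distribution that satisfies the moment condition of Lemma 4 and $\|\mathbf m\|\ge1/K$. The covariance may be singular. Let $\eta$ be the 2-Wasserstein distance from the law of $(\mathbf w^T\mathbf x,\mathbf m^T\mathbf x)$ to the Gaussian law with the same mean and covariance. Then an estimator depending only on $\Theta$ and $K$ satisfies $\mathbb E\|\hat\theta-\theta\|\le C_K(\varepsilon_5+\eta)$.*

*Proof.* (a) By eq. (3), $t$ lies in a known compact interval $[t_-,t_+]\subset(0,\infty)$. Given an estimate $\hat\Phi$ of $\Phi_k(\theta,t)$, let $(\hat\theta,\hat t)$ minimise $\|\Phi_k-\hat\Phi\|$ over $\Theta\times[t_-,t_+]$. Lemma 3 and compactness give
$$\|\hat\theta-\theta\|\le C\min\{1,\|\hat\Phi-\Phi_k(\theta,t)\|\}.$$

For $k=5$, take $\hat\Phi=(\hat M_0,\dots,\hat M_5)$. Lemmas 1 and 4 give error $C\varepsilon_5$.

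For $k=3$, take $\hat\Phi=(\hat M_0,\dots,\hat M_3,\sum_{j<J}\hat Q_j)$ with $J\in\{3,4\}$. Since
$$\Big|Q-\sum_{j<J}Q_j\Big|=|\mathbf m^T(I-\Sigma)^J\Sigma^{-1}\mathbf m|\le C\alpha^J,$$
the error is at most $C(\varepsilon_J+\alpha^J)$. Of these three estimators, use the one that corresponds to the smallest term in eq. (2).

(b) Couple the centred pair $(\mathbf w^T(\mathbf x-\mu),\mathbf m^T(\mathbf x-\mu))$ optimally with its Gaussian counterpart. Do the same, independently, for $\mathbf x'$ and $\mathbf x''$. The link in eq. (1) is bounded and Lipschitz, and both versions of $\mathbf m^T\xi$ have tenth moments at most $C_K$. The Cauchy–Schwarz inequality and the computation in Lemma 1 therefore give $|M_k-a_kt^k|\le C_K\eta$ for $k\le5$.

Also $|t|\le C_K$ and $M_1=\|\mathbf m\|^2\ge K^{-2}$. If $\eta$ is below a small constant depending on $K$ and $\Theta$, then $t$ lies in a known compact subinterval of $(0,\infty)$, and the argument for $k=5$ applies. For larger $\eta$ the bound is trivial. □

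### 3.3 Error analysis: lower bound

We need to compare two mixtures of models, both of which can be very far from any product distribution. Our tool is a bound on the Fisher information of a mixture in terms of a single observation. Its proof is a leave-one-out argument in the spirit of the Efron–Stein inequality.

**Lemma 5.** *Let $D_1,D_2,\dots$ be i.i.d. given a latent variable $O$. Let $\chi_i=\chi(O,D_i)$ be square integrable, with $\mathbb E[\chi_i\mid O]=0$. Define*
$$I_m=\mathbb E\big(\mathbb E[\chi_1+\dots+\chi_m\mid D_{1:m}]\big)^2,\qquad A_m=\mathbb E\big(\mathbb E[\chi_1\mid D_{1:m}]\big)^2.$$
*Then $I_n\le6nA_{2n}$.*

*Proof.* Both sequences are second moments of martingales, so they are nondecreasing. Fix $m\ge2$ and let $T_i=\mathbb E[\chi_i\mid D_{1:m}]$. Define $T_1'$ like $T_1$ but without conditioning on $D_2$, and $T_2'$ like $T_2$ but without conditioning on $D_1$.

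We have $\mathbb ET_1'T_2=\mathbb ET_1'\chi_2=0$, and similarly $\mathbb ET_1T_2'=0$. Given $O$ and $D_{3:m}$, the variables $T_1'$ and $T_2'$ are i.i.d., so $\mathbb ET_1'T_2'\ge0$. Therefore
$$\mathbb ET_1T_2\le\mathbb E(T_1-T_1')(T_2-T_2')\le\mathbb E(T_1-T_1')^2=A_m-A_{m-1}.$$
By exchangeability, $I_m\le mA_m+m^2(A_m-A_{m-1})$. Some $m\in\{n+1,\dots,2n\}$ has $A_m-A_{m-1}\le A_{2n}/n$. For this $m$ we get $I_n\le I_m\le6nA_{2n}$. □

Next we need a spherical version of the level-$k$ inequalities [15, Ch. 9].

**Lemma 6.** *Let $\nu$ be a probability measure on the unit sphere of $\mathbb R^d$ whose density with respect to the uniform measure is at most $e^L$, where $L\ge2$. For $j\ge1$, the tensor $T=\int\mathbf v^{\otimes j}d\nu$ satisfies $\|T\|_F^2\le C_j((L+\sqrt d)/d)^j$.*

*Proof.* Let $P(\mathbf v)=\langle T,\mathbf v^{\otimes j}\rangle$ and $\mathbf g\sim N(0,I_d)$. Hölder's inequality and the independence of $\|\mathbf g\|$ and $\mathbf g/\|\mathbf g\|$ give
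$$\|T\|_F^2=\int P\,d\nu\le e\,\|P(\mathbf g/\|\mathbf g\|)\|_L\le e\,d^{-j/2}\|P(\mathbf g)\|_L.$$
The Hermite component of $P$ of degree $j-2l$ comes from taking $l$ traces of $T$. Its $L^2$ norm is thus at most $C_jd^{l/2}\|T\|_F$. By Gaussian hypercontractivity [15], its $L$-th moment norm is at most $L^{j/2-l}$ times larger. Summing over $l$ gives $\|P(\mathbf g)\|_L\le C_j(L+\sqrt d)^{j/2}\|T\|_F$. □

These two lemmas show that links with matching low-order moments are hard to tell apart.

**Lemma 7.** *Let $k\in\{3,5\}$ and $J\le\min(5,d)$. Let $A\succeq0$ be a $J\times J$ matrix with $\mathrm{tr}A\le1/2$, and let $\mathbf u\in\mathbb R^J$ be nonzero. Draw a uniformly random $d\times J$ matrix $O$ with orthonormal columns. Given $O$, draw $n$ independent examples with*
$$\mathbf x\sim N(0,(I+OAO^T)^{-1}),\qquad p(\tilde y=1\mid\mathbf x,O)=g(\mathbf u^TO^T\mathbf x).$$
*Let $\mathbb P_g$ be the law of the sample. Suppose that $g_0,g_1$ take values in $[c_0,1-c_0]$, and that $g_1-g_0$ is orthogonal to all polynomials of degree below $k$ under the law of $\mathbf u^TO^T\mathbf x$. Then*
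$$\mathrm{TV}(\mathbb P_{g_0},\mathbb P_{g_1})\le C\|g_1-g_0\|_\infty/\varepsilon_k,$$
*where $C$ depends only on $c_0>0$.*

*Proof.* Put $h=g_1-g_0$, $\delta=\|h\|_\infty$, $g_s=g_0+sh$ and $\kappa=(n+\sqrt d)/d$. Let $\chi_i$ be the $s$-derivative of the log-likelihood of example $i$ given $O$, so that $|\chi_i|\le\delta/c_0$. The Fisher information of $s\mapsto\mathbb P_{g_s}$ is the quantity $I_n$ of Lemma 5, and $\mathrm{TV}\le\frac12\int_0^1\sqrt{I_n}\,ds$.

Considering the cases $n\ge\sqrt d$ and $n<\sqrt d$ shows that $n\min(1,\kappa)^k\le C/\varepsilon_k^2$. So it suffices to prove, for each $s\in[0,1]$, that
$$A_{2n}\le C\delta^2\min(1,\kappa)^k.\tag{7}$$
This is immediate if $\kappa>1$, so assume $\kappa\le1$.

Let $\varphi=N(0,I_d)$ and $\mathbf z=O^T\mathbf x$. Given $O$, the input has density $q=\det(I+A)^{1/2}e^{-\mathbf z^TA\mathbf z/2}\le e^{1/4}$ with respect to $\varphi$. Write $\langle\cdot\rangle$ for the posterior average over $O$ given examples $2,\dots,2n$, and abbreviate $h(\mathbf u^T\mathbf z)$ to $h$. Bayes' rule gives
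$$\mathbb E\big[(\mathbb E[\chi_1\mid D_{1:2n}])^2\mid D_{2:2n}\big]\le c_0^{-2}\int\frac{\langle qh\rangle^2}{\langle q\rangle}\,d\varphi.\tag{8}$$

*The posterior.* Relative to standard Gaussian inputs with fair-coin labels, the likelihood of these examples is at most $e^{2n}$. Their marginal likelihood is below $e^{-\sqrt d}$ with probability at most $e^{-\sqrt d}\le C\kappa^k$. That event contributes at most $C\delta^2\kappa^k$ to $A_{2n}$. Outside it, the posterior density of $O$ is at most $e^{2n+\sqrt d}$, and Lemma 6 gives
$$\|\langle(O\mathbf e)^{\otimes j}\rangle\|_F^2\le C\kappa^j\qquad(j\le6,\ \|\mathbf e\|=1).\tag{9}$$

*The denominator.* By Jensen's inequality, $\langle q\rangle\ge e^{-\mathbf x^TR\mathbf x/2}$ with $R=\langle OAO^T\rangle$. Here $\mathrm{tr}R\le1/2$, and $\|R\|_F\le C\kappa$ by eq. (9). Markov's inequality and hypercontractivity yield
$$\varphi(\mathbf x^TR\mathbf x>1)\le2^6\int(\mathbf x^TR\mathbf x-\mathrm{tr}R)^6d\varphi\le C\kappa^6.$$
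On this set the integrand in eq. (8) is at most $C\delta^2$. Off it, $\langle q\rangle\ge e^{-1/2}$.

*The numerator.* Write $qh=F(\mathbf z)$, where $|F|\le C\delta$. When $\mathbf z$ is Gaussian, conditioning a polynomial in $\mathbf z$ on $\mathbf u^T\mathbf z$ gives a polynomial of no higher degree. The hypothesis therefore says that $F$ has no Hermite components of degree below $k$. Split it as $F=F_k+F_{>k}$.

The part $F_k$ is a combination, with coefficients $O(\delta)$, of finitely many fixed Hermite polynomials $\mathrm{He}_k(\mathbf e^T\mathbf z)$ with $\|\mathbf e\|=1$. For each of them,
$$\int\langle\mathrm{He}_k(\mathbf e^TO^T\mathbf x)\rangle^2d\varphi=k!\,\|\langle(O\mathbf e)^{\otimes k}\rangle\|_F^2\le C\kappa^k.$$

For the other part, let $O'$ be an independent posterior draw, and denote the columns by $\mathbf o_l$ and $\mathbf o_l'$. Hermite components of degree $j$ in $O^T\mathbf x$ and $O'^T\mathbf x$ have correlation at most $\|O^TO'\|_{\rm op}^j$. As $k+1$ is even,
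$$\int\langle F_{>k}\rangle^2d\varphi\le C\delta^2\langle\|O^TO'\|_{\rm op}^{k+1}\rangle\le C\delta^2\sum_{l,l'}\langle(\mathbf o_l^T\mathbf o_{l'}')^{k+1}\rangle\le C\delta^2\kappa^{k+1}.$$
In the last step, each summand is the inner product of two tensors covered by eq. (9). This proves eq. (7). □

We can now prove the matching lower bound. The idea is that uncertainty about $\Sigma$ can imitate a Gaussian blur of the score, and a blur can in turn imitate a change in the gamma matrix. The finite-rank prior in Step 3 adapts the construction of Verzelen and Gassiat [19] for linear regression.

**Theorem 2.** *Suppose that the interior of $\Theta$ in $\mathbb R^4$ contains a point with $b=0$. Then, for all $n$, $d$ and $\alpha\le\bar\alpha$,*
$$\inf_{\hat\gamma}\sup_{\mathcal P(\alpha)}\mathbb E|\hat\gamma-\gamma_{01}|\ge c\rho,$$
*and the same holds for $\gamma_{10}$.*

*Proof.* Checking in turn whether $\varepsilon_5\le\alpha^4$ and whether $\varepsilon_4\le\alpha^3$ shows that
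$$\rho\le2\max\{\varepsilon_3,\ \min(\alpha^3,\varepsilon_4),\ \min(\alpha^4,\varepsilon_5)\}.\tag{10}$$
We prove a lower bound for each of these three terms.

Let the interior point have parameters $\Delta_0$ and $B_0$, and write $\bar\sigma=\sigma-1/2$, an odd function. All our models have $\mu=0$, $b=0$, and the same value $p_0=\gamma_{01}+\Delta/2$ as that point. Their link is $p_0+\Delta\bar\sigma$, and estimating either flipping probability is equivalent to estimating $\Delta$. When $(\Delta,B)$ is near $(\Delta_0,B_0)$, the parameter lies in $\Theta$ and the link is bounded away from 0 and 1.

We use Le Cam's method. If two priors give sample laws at total variation distance at most $1/2$, and their values of $\Delta$ are at least $s$ apart, then the minimax risk for $\Delta$ is at least $s/8$.

*Step 1: the term $\varepsilon_3$.* Take $\Sigma=I$ and $\mathbf w=B\mathbf v$, with $\mathbf v$ uniform on the sphere. Set
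$$\Delta(B)=\Delta_0\,\mathbb E[Z\sigma(B_0Z)]/\mathbb E[Z\sigma(BZ)].$$
Then $\Delta'(B_0)<0$. Consider the links $z\mapsto p_0+\Delta(B)\bar\sigma(Bz)$ at $B_0$ and at $B_0+\delta$. Their difference is odd, orthogonal to $z$ under $N(0,1)$, and uniformly $O(\delta)$. Apply Lemma 7 with $k=3$, $J=1$, $A=0$ and $\delta=c\varepsilon_3$. This gives risk at least $c\varepsilon_3$.

*Step 2: a blur imitates a change in $\Delta$.* For $B$ near $B_0$ and small $\delta\ge0$, we seek $\Delta$ and $\lambda$ such that the difference between
$$g_0(u)=p_0+\Delta_0\mathbb E\bar\sigma(u+\sqrt\delta Z)\quad\text{and}\quad g_1(u)=p_0+\Delta\bar\sigma(\lambda u)\tag{11}$$
is orthogonal under $N(0,B^2)$ to all polynomials of degree at most 4. The difference is odd, so the conditions are
$$\Delta\lambda^j\,\mathbb E\sigma^{(j)}(\lambda BZ)=\Delta_0\,\mathbb E\sigma^{(j)}(\sqrt{B^2+\delta}\,Z),\qquad j=1,3.$$
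These equations are smooth near $\delta=0$, where $(\Delta,\lambda)=(\Delta_0,1)$ solves them for every $B$.

Fix $B=B_0$, and let $(\dot\Delta,\dot\lambda,\dot\delta)$ solve the linearised equations. By (Z2), the odd function
$$\dot\Delta\,\bar\sigma(u)+\Delta_0\sigma'(u)\big(\dot\lambda u+\tfrac12\dot\delta\tanh(u/2)\big)$$
has at least five zeros. If $\dot\delta=0$, then (Z1) forces $\dot\Delta=\dot\lambda=0$, as in Lemma 3. If $\dot\Delta=0$, then $\dot\lambda=\dot\delta=0$, because a nonzero combination of $u$ and $\tanh(u/2)$ has at most three zeros.

The first conclusion lets us apply the implicit function theorem, which gives smooth solutions $\Delta(B,\delta)$ and $\lambda(B,\delta)$. The second shows that $\partial_\delta\Delta(B_0,0)\ne0$. Hence, uniformly for $B$ near $B_0$ and small $\delta\ge0$,
$$c\delta\le|\Delta-\Delta_0|\le C\delta,\qquad|\lambda-1|\le C\delta,\qquad\|g_1-g_0\|_\infty\le C\delta.\tag{12}$$

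*Step 3: a prior on the covariance.* Let $J\in\{4,5\}$ and $\alpha>0$. We choose small constants $c_1,c_2,c_3$, in that order. If $n>c_2d$, then $\varepsilon_5\le C\varepsilon_3$ and Step 1 suffices. So assume $n\le c_2d$, which also makes $d$ large.

Put $\alpha_l=l\alpha/100$ and $D=\mathrm{diag}(\alpha_1,\dots,\alpha_J)$. Draw $V=(\mathbf v_1,\dots,\mathbf v_J)\in\mathbb R^{d\times J}$ from the density
$$\pi(V)\propto\det(I+VDV^T)^{-n/2}\,e^{-d\|V\|_F^2/2},\qquad\text{and set }\Sigma_V=(I+VDV^T)^{-1}.$$
Call $V$ *good* if $\|V^TV-I\|_{\rm op}\le c_1$. For good $V$, we have $(1-\alpha)I\preceq\Sigma_V\preceq I$ and $\mathrm{tr}(VDV^T)\le1/2$.

The determinant factor in $\pi$ is at most 1 everywhere, and at least $e^{-n/4}$ for good $V$. Without that factor, $V$ fails to be good with probability at most $Ce^{-cd}$. Hence $\pi(V\text{ is good})\ge0.99$ when $c_2$ is small.

Partial fractions give the identity
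$$1-\sum_{l=1}^J\frac{e_ls}{1+\alpha_ls}=\frac{(1-s)^J}{\prod_l(1+\alpha_ls)},\qquad e_l=\frac{\alpha_l(1+1/\alpha_l)^J}{\prod_{j\ne l}(1-\alpha_j/\alpha_l)}.\tag{13}$$
In particular, $|e_l|\le C\alpha^{1-J}$. Set $\delta=c_3\min(\alpha^{J-1},\varepsilon_J)$, and define positive vectors $\beta,\bar\beta\in\mathbb R^J$ by
$$\bar\beta_l^2=B_0^2(1+\alpha_l)/J,\qquad\beta_l^2=\bar\beta_l^2+\delta e_l.$$
Let $B_V^2=\bar\beta^TV^T\Sigma_VV\bar\beta$. Since $V^T\Sigma_VV=V^TV(I+DV^TV)^{-1}$, this depends only on $V^TV$, and it equals $B_0^2$ when $V^TV=I$. For good $V$, both $B_V$ and the signal strength of $V\beta$ are within $C(c_1+c_3)$ of $B_0$.

We define three sample laws. In each, $V\sim\pi$ and the rows of $X\in\mathbb R^{n\times d}$ are drawn independently from $N(0,\Sigma_V)$. The label probabilities are:

- under $\mathbb P_0$, $\ p_0+\Delta_0\bar\sigma(\mathbf x^TV\beta)$;
- under $\mathbb P_1$, $\ g_0(\mathbf x^TV\bar\beta)$, with $g_0$ from eq. (11);
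- under $\mathbb P_2$, $\ g_1(\mathbf x^TV\bar\beta)$ with $B=B_V$ if $V$ is good, and as under $\mathbb P_1$ otherwise.

For good $V$, the first and third are models in $\mathcal P(\alpha)$. By eq. (12), their values of $\Delta$ differ by at least $c\delta$.

*Step 4: $\mathbb P_0$ is close to $\mathbb P_1$.* The determinant in $\pi$ cancels the one in the Gaussian likelihood. Given $X$, the columns $\mathbf v_l$ are therefore independent, with laws $N(0,(dI+\alpha_lX^TX)^{-1})$.

Under both laws, the labels arise by applying $p_0+\Delta_0\bar\sigma$ to a vector of scores. This vector is $XV\beta$ under $\mathbb P_0$, and $XV\bar\beta$ plus independent $N(0,\delta I_n)$ noise under $\mathbb P_1$. Given $X$, the two score vectors are centred Gaussian with covariances $f_0(G)$ and $f_1(G)$, where $G=XX^T/d$ and
$$f_0(s)=\sum_l\frac{\beta_l^2s}{1+\alpha_ls},\qquad f_1(s)=\delta+\sum_l\frac{\bar\beta_l^2s}{1+\alpha_ls}.$$
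By eq. (13), $|f_1(s)-f_0(s)|\le\delta|1-s|^J$ for $s\ge0$.

We have $\Sigma_V\preceq I$, and $\Sigma_V$ is the identity on the orthogonal complement of the columns of $V$. So $XX^T$ lies between the Gram matrices of standard Gaussian matrices of sizes $n\times(d-J)$ and $n\times d$. For $p\ge n$, the singular values of a standard Gaussian $n\times p$ matrix lie within $\sqrt n+4$ of $\sqrt p$, with probability at least $1-2e^{-8}$ [4].

With probability at least $0.99$, all eigenvalues of $G$ are thus within $C\sqrt{n/d}\le1/2$ of 1. There, $f_0$ and $f_1$ are bounded above and below by positive constants. The conditional Kullback–Leibler divergence between the score vectors is then at most
$$C\delta^2n(n/d)^J\le C\delta^2/\varepsilon_J^2\le Cc_3^2.$$
Pinsker's inequality gives $\mathrm{TV}(\mathbb P_0,\mathbb P_1)\le0.01+Cc_3$.

*Step 5: $\mathbb P_1$ is close to $\mathbb P_2$.* Condition on a good value of $R=(V^TV)^{1/2}$. Since $\pi$ is rotation invariant, $V=OR$ with $O$ uniform. Step 2 lets us apply Lemma 7 with $k=5$, $A=RDR$ and $\mathbf u=R\bar\beta$. Averaging over $R$ gives
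$$\mathrm{TV}(\mathbb P_1,\mathbb P_2)\le C\delta/\varepsilon_5\le Cc_3.$$

Finally, conditioning $\pi$ on good $V$ changes each of $\mathbb P_0$ and $\mathbb P_2$ by at most $0.01$. We obtain two priors on $\mathcal P(\alpha)$ whose sample laws are at distance at most $0.03+Cc_3\le1/2$. The risk is therefore at least $c\min(\alpha^{J-1},\varepsilon_J)$ for $J=4,5$. Together with Step 1 and eq. (10), this proves the theorem. □

## 4 Illustrations

We illustrate the theorems by their consequences; no numerical experiments are reported. Table 1 converts eq. (2) into sample sizes. There are three regimes, according to how the target accuracy compares with the uncertainty about the covariance.

**Table 1.** Order of the number of examples that is necessary and sufficient to estimate the gamma matrix to accuracy $\varepsilon$ over $\mathcal P(\alpha)$, under the assumption of Theorem 2.

| Accuracy | Sample size |
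|---|---|
| $C\alpha^3\le\varepsilon\le c$ | $\varepsilon^{-2}+d^{3/4}\varepsilon^{-1/2}$ |
| $C\alpha^4\le\varepsilon\le c\alpha^3$ | $\varepsilon^{-2}+d^{4/5}\varepsilon^{-2/5}$ |
| $\varepsilon\le c\alpha^4$ | $\varepsilon^{-2}+d^{5/6}\varepsilon^{-1/3}$ |

Next we return to the error on the true labels. For a classifier $h$ with values in $\{0,1\}$, insert $\hat\theta$ into the unbiased loss of [14]:
$$\hat L(h)=\frac1n\sum_{i=1}^n\Big[h(\mathbf x_i)+(1-2h(\mathbf x_i))\frac{\tilde y_i-\hat\gamma_{01}}{\hat\Delta}\Big].$$
For a class $\mathcal H$ of such classifiers, let $R_n(\mathcal H)=\mathbb E\sup_{h\in\mathcal H}|n^{-1}\sum_is_ih(\mathbf x_i)|$, where the $s_i$ are independent random signs.

**Corollary 1.** *(a) On $\mathcal P(\alpha)$, the Bayes error for the true labels can be estimated with expected error at most $C\rho$. Moreover,*
$$\mathbb E\sup_{h\in\mathcal H}\big|\hat L(h)-p(h(\mathbf x)\ne y)\big|\le C(\rho+R_n(\mathcal H)).$$

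*(b) Fix $\theta\in\Theta$, take $\mathbf x\sim N(0,I)$, and draw the direction of $\mathbf w$ uniformly. Every learner has expected true-label error at least that of the best constant classifier minus $C\sqrt{(n+\sqrt d)/d}$.*

*Proof.* (a) The Bayes error equals $\mathbb E\sigma(-|b+BZ|)$, which is Lipschitz in $\theta$. With the true gamma matrix in place of its estimate, the summands of $\hat L(h)$ are bounded and have mean $p(h(\mathbf x)\ne y)$. Symmetrisation and contraction bound the expected uniform deviation by $C(R_n(\mathcal H)+n^{-1/2})$. Substituting $\hat\theta$ changes each summand by at most $C\|\hat\theta-\theta\|$. Now apply Theorem 1.

(b) Let $\kappa=(n+\sqrt d)/d$, which we may assume is at most 1. As in Lemma 7, eq. (9) holds for the posterior of the direction $\mathbf v$, outside an event of probability at most $e^{-\sqrt d}$. As a function of a fresh input, the predictive probability $\langle\sigma(b+B\mathbf v^T\mathbf x)\rangle$ has mean $p(y=1)$. By its Hermite expansion, its variance is at most $\|\langle\mathbf v\rangle\|^2+\|\langle\mathbf v^{\otimes2}\rangle\|_F^2\le C\kappa$. The claim follows because $p\mapsto\min(p,1-p)$ is 1-Lipschitz. □

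So, for $d^{5/6}\ll n\ll d$, the data reveal how often the labels are wrong and how accurate the best classifier would be on the true labels. For a uniformly random direction, the same data do not allow a classifier to improve appreciably on a constant prediction.

## 5 Conclusion and Future Work

We have found the minimax rate for the gamma matrix of rLR with Gaussian inputs, as a joint function of the sample size, the dimension and the uncertainty about the covariance. The upper bound rests on the fact that six moments determine the noise rates without knowledge of the covariance. The lower bound shows that the cost of the last moment cannot be avoided at high accuracy, even when the covariance is within a small fixed distance of the identity.

Our constants depend on $\Theta$ through compactness, and we have not determined how they grow for very weak or very strong signals. The results also rely on a correctly specified logistic link, and Theorem 1(b) needs two projections of the inputs to be nearly Gaussian. Removing that condition, and finding the corresponding exponents for more than two classes, remain open.
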